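# Sum-Aggregation Graph Neural Differential Equations on Locally Galton–Watson Graphs: A Sharp Degree Test for Transferability with Bounded Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

On dense graphs, Graph Neural Differential Equations (GNDEs) inherit the transferability of finite-depth graph neural networks. We determine when this remains true on sparse graphs that converge locally to a supercritical Galton–Watson tree, with the adjacency matrix as shift operator. Let the limiting degree $D$ have finite variance, and let the vector field aggregate over $m$ hops. We prove that all such GNDEs with bounded Lipschitz activation are transferable if and only if

$$\sum_{k\ge2}\frac{\log k}{k^{1+m/2}}\,\log\frac1{\mathbb P(D\ge k)}=\infty .$$

The same test decides whether their limit equations are well posed. When the series converges, we construct one tanh GNDE, with smooth time-dependent weights and the same constant input on every graph, whose mean output oscillates forever as the graph grows. For power-law degrees this already happens with one hop. On Erdős–Rényi graphs of constant mean degree $c>1$ it happens with three hops. With at most two hops and bounded i.i.d. features, GNDEs on Erdős–Rényi graphs transfer at rate $n^{-1/2+o(1)}$, even for unbounded Lipschitz activations.

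## 1 Introduction

A GNDE (Poli et al., 2019) evolves node features by an ordinary differential equation whose vector field is a graph neural network (GNN). Its weights do not depend on the number of nodes, so one hopes to train it on a small graph and use it on a large one. The paper *Graphon Neural Differential Equations and Transferabilty of Graph Neural Differential Equations*, cited below as [GNDE], justifies this for dense graphs generated by a graphon. Its problem (B) asks how far such limits extend to realistic topologies, including scale-free graphs. Yan, Kulick & Tang (2025) ask more generally whether a GNDE inherits transferability from the GNN that defines it.

On dense graphs the shift operators are uniformly bounded, and Grönwall's inequality passes from finite to continuous depth. Sparse networks have bounded average degree but contain hubs, so their adjacency matrices are not uniformly bounded. A finite-depth GNN never sees a distant hub. A GNDE sees the whole connected component at every positive time.

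We find exactly when hubs destroy transferability on the standard sparse random graphs, for sum aggregation, bounded activations and degrees of finite variance. If the vector field has $m$ hops, a hub of degree $k$ can amplify a weak signal at rate $\lambda=k^{m/2}$. Recovering the loss from a journey of length $r$ then takes time of order $r\log\lambda/\lambda$. If these times are summable along a sequence of hubs, a signal arrives from infinity in finite time. We show that this mechanism is the only obstruction, and obtain three results.

1. **An exact test.** One series in the degree tail decides both well-posedness and transferability for the class of all $m$-hop GNDEs with bounded activation (Theorem 3.1 and Corollary 3.4). No regularity of the tail is assumed.
2. **Failure with a fixed input.** When the series converges, a fixed tanh GNDE with a smooth time-dependent bias has mean output above $a>0$ along one sequence of sizes and below $-a$ along another (Theorem 3.3). Neither the graphs nor the features are perturbed.
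3. **Two hops against three.** On $G(n,c/n)$ with $c>1$ and bounded i.i.d. features, two-hop GNDEs transfer at a nearly optimal rate. With three hops, changing one node's feature by $1/n$ can change the mean output by a constant (Theorem 3.5).

The experiments in [GNDE] use two layers with one-hop filters. On sparse Erdős–Rényi graphs with sum aggregation, this is the greatest depth for which transfer holds for all weights.

## Related Work

Graphon transferability of finite-depth GNNs was developed by Ruiz, Chamon & Ribeiro (2020) and Maskey, Levie & Kutyniok (2023). [GNDE] and Yan, Kulick & Tang (2025) treat continuous depth using the method of Medvedev (2014). Yan, Wang & Tang (2026) treat sparse graphon samples with the degree-normalized adjacency matrix. Their error bound tends to zero when the average degree diverges. Convergence laws for finite-depth GNNs on sparse random graphs appear in Adam-Day et al. (2024). Laber, Eliassi-Rad & Klein (2026) observe experimentally that degree heterogeneity limits the size generalization of neural ODEs.

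For interacting diffusions at bounded average degree, Oliveira, Reis & Stolerman (2020) and Lacker, Ramanan & Wu (2023) prove local limit theorems when interactions are averaged over neighbors. Averaging removes the amplification studied here. Daletskii & Finkelshtein (2018) give sufficient conditions for unnormalized systems on geometric graphs with slowly growing degrees. We know of no earlier necessary and sufficient degree condition for unnormalized differential equations on Galton–Watson trees.

Several ideas in the proofs are borrowed. Stars serve as relays in the theory of the contact process (Pemantle, 1992; Chatterjee & Durrett, 2009), where the sharp tail condition is an exponential moment (Huang & Durrett, 2020; Bhamidi et al., 2021). Our uniqueness proof combines the conjugation of Combes & Thomas (1973) with the shrinking-domain iteration used for the heat equation (Grigor'yan, 1999; Huang, 2012). We obtain the sharp logarithm by letting the conjugating weight vary only across edges between low-degree nodes. That approximations of an ill-posed equation can fail to select a solution is known for transport equations (Ciampa, Crippa & Spirito, 2020). Here the approximations are prescribed by the random graph model.

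## 2 Notation and Preliminary Concepts

Graphs are simple, undirected and locally finite, and $A$ denotes the adjacency matrix. For a feature array $X$ with one row per node, $|X|$ is the vector of maximum norms of the rows. Inequalities between vectors are entrywise. Input features $G$ satisfy $|G|\le1$. "With high probability" (w.h.p.) means with probability tending to one. Constants $C$ may change from line to line.

### 2.1 Graph Neural Networks and Graph Neural Differential Equations

We use the convolutional architecture of [GNDE], with $F$ channels, $L$ layers and filters of length $K\ge2$:

$$X_0=X,\qquad X_\ell=\rho\Big(\sum_{k=0}^{K-1}A^kX_{\ell-1}H_{\ell,k}\Big),\qquad \Phi(A;X;H):=X_L,$$

where $H_{\ell,k}\in\mathbb R^{F\times F}$. The **number of hops** is $m:=L(K-1)$. The GNDE is

$$\dot X(t)=\Phi(A;X(t);H(t)),\qquad X(0)=G,\qquad t\in[0,T].\tag{1}$$

The sparse counterpart of the scaling $A/n$ in [GNDE] divides $A$ by the limiting mean degree. We absorb this constant into $H$.

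### 2.2 Trees as Graph Limits

Rooted graphs with features converge *locally* if, for each radius, the balls around their roots are eventually isomorphic to the ball in the limit, by isomorphisms under which the features converge. A random graph with features defines an empirical law on such objects by choosing the root uniformly. A sequence *converges locally in probability* if these laws converge weakly, in probability, to a deterministic law (van der Hofstad, 2024).

Let $D$ be a nonnegative integer random variable with $0<\mathbb ED<\infty$. Define $\xi$ by

$$\mathbb P(\xi=k)=(k+1)\,\mathbb P(D=k+1)/\mathbb ED.$$

In the Galton–Watson tree $\mathcal T$, the root $o$ has $D$ children, and every other node independently has a number of children distributed as $\xi$. **We assume throughout that $1<\mathbb E\xi\le\infty$**, so $\mathcal T$ is infinite with positive probability. Note that $\mathbb E\xi<\infty$ exactly when $\mathbb ED^2<\infty$. Put

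$$\psi(k):=-\log\mathbb P(D\ge k),\qquad \Sigma_m:=\sum_{k\ge2}\frac{\psi(k)\log k}{k^{1+m/2}}.\tag{2}$$

If $D$ is bounded, then $\Sigma_m=\infty$.

## 3 Neural Differential Equations on Galton–Watson Trees

Each row of (1) involves finitely many nodes, so the equation makes sense on $\mathcal T$. A *solution* is a family of $C^1$ trajectories, one per node, satisfying (1). We use the following assumptions.

- **AS0.** The weights $H(t)$ are continuous on $[0,T]$.
- **AS1.** The activation $\rho$ is $1$-Lipschitz and $\rho(0)=0$.
- **AS2.** The activation is bounded: $|\rho|\le1$.

Under AS0 and AS1, induction over the layers gives a constant $C_H$ such that, on every graph,

$$|\Phi(A;X;H(t))-\Phi(A;Y;H(t))|\le C_H\,B\,|X-Y|,\qquad B:=(I+A)^m.\tag{3}$$

The negative results for GNDEs all use one scalar model. Fix any polynomials $P_1,\dots,P_L$ of degree $K-1$ with all coefficients positive, and a continuous function $f:[0,T]\to\mathbb R$. Define

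$$\dot x=\Phi_{f(t)}(x):=x^{(L)},\qquad x^{(1)}=\tanh\big(P_1(A)x+f(t)\mathbf 1\big),\qquad x^{(\ell)}=\tanh\big(P_\ell(A)x^{(\ell-1)}\big).\tag{4}$$

This is an instance of (1) with $F=2$. The second channel starts at $1$, has zero velocity and supplies the bias $f$.

**Theorem 3.1** (Well-posedness, proof in A.2 and A.3).

*(a) If $\mathbb ED^2<\infty$ and $\Sigma_m=\infty$, then almost surely every $m$-hop equation (1) satisfying AS0–AS2 has exactly one solution on $\mathcal T$, for every input.*

*(b) If $\Sigma_m<\infty$, then almost surely on the event that $\mathcal T$ is infinite, equation (4) with $f=0$ and $x(0)=0$ has a solution $Z$ that is strictly positive at all nodes for all $t>0$. It also has the solutions $0$ and $-Z$.*

### 3.1 Sparse Random Graph Models

Our only general assumption on the $n$-node graphs $\mathcal G_n$ is the following.

- **AS3.** The graphs $\mathcal G_n$ converge locally in probability to $\mathcal T$.

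Two standard families satisfy it (van der Hofstad, 2024).

**Model I (Erdős–Rényi graphs).** Here $\mathcal G_n=G(n,c/n)$ with $c>1$, and both $D$ and $\xi$ are Poisson with mean $c$.

**Model II (Prescribed degrees).** Here $\mathcal G_n$ is the configuration model with i.i.d. degrees distributed as $D$, with loops and repeated edges erased. This includes scale-free graphs with finite mean degree.

Call inputs $G_n$ *convergent* if $(\mathcal G_n,G_n)$ converges locally in probability to $\mathcal T$ with some features $G$. Constant and i.i.d. features are examples.

### 3.2 Problem Formulation

Let $X_n$ solve (1) on $\mathcal G_n$. We call the GNDE **transferable** if, for all convergent inputs, the empirical law of trajectories

$$\frac1n\sum_{i=1}^n\delta_{X_{n,i}(\cdot)}$$

converges weakly, in probability, to a deterministic law on $C([0,T];\mathbb R^F)$. Averages of bounded continuous readouts then nearly agree on any two sufficiently large graphs.

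Under AS3, every finite-depth GNN has the corresponding property, because its output at a node depends continuously on a ball of fixed radius. This includes every Euler discretization of (1) with a fixed step. The question is whether the property survives at continuous depth.

**Theorem 3.2** (Transfer, proof in A.2). *Suppose that AS0–AS3 hold, $\mathbb ED^2<\infty$ and $\Sigma_m=\infty$. Then the GNDE is transferable. The limit is the law of the root trajectory of the unique solution on $\mathcal T$.*

For the scalar model, write $M_n:=n^{-1}\sum_i x_i(T)$ for the mean output on $\mathcal G_n$.

**Theorem 3.3** (Failure of transfer, proof in A.4). *Suppose that AS3 holds and $\Sigma_m<\infty$. For every $T>0$ and every choice of $P_1,\dots,P_L$ in (4), there is $a>0$ with the following properties.*

*(a) For $f=0$, there are $\varepsilon_n\to0$ such that the input $x(0)=\varepsilon_n\mathbf 1$ gives $M_n>a$ w.h.p. The input $x(0)=0$ gives $M_n=0$.*

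*(b) There are one bias $f\in C^\infty([0,T])$ and sizes $n_1<n_2<\cdots$ such that, with $x(0)=0$ on every graph,*

$$\mathbb P\big((-1)^jM_{n_j}>a\big)\longrightarrow1 .$$

Part (b) needs more than non-uniqueness, since the finite graphs could all select the same solution of the limit equation. We show that $Z$ and $-Z$ both survive small disturbances at positive times. A sequence of tiny pulses then makes the selected sign depend on the size of the graph.

**Corollary 3.4.** *Suppose that AS3 holds and $\mathbb ED^2<\infty$. Fix $L\ge1$, $K\ge2$ and $T>0$. All GNDEs with these parameters that satisfy AS0–AS2 are transferable if and only if $\Sigma_{L(K-1)}=\infty$.*

By Theorem 3.3(a), the equivalence also holds within the class of GNDEs with constant weights: alternate the two inputs along the sequence.

For Model I we can remove AS2 and quantify both sides of the threshold.

**Theorem 3.5** (Erdős–Rényi graphs, proof in A.5). *Let $\mathcal G_n=G(n,c/n)$ with $c>1$.*

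*(a) Suppose that $m\le2$, AS0 and AS1 hold, and the features are bounded, i.i.d. and independent of the graph. Then Picard iteration on $\mathcal T$ converges almost surely to a solution $X$. For every bounded Lipschitz function $\varphi$ on $C([0,T];\mathbb R^F)$ and every $\alpha>0$,*

$$\mathbb E\Big|\frac1n\sum_{i=1}^n\varphi(X_{n,i})-\mathbb E\varphi(X_o)\Big|\le Cn^{-1/2+\alpha},$$

*where $C$ does not depend on $n$.*

*(b) If $m\ge3$, then Theorem 3.3 applies. Moreover, there is $a'>0$ such that w.h.p., for every node $v$ in the largest component, equation (4) with $f=0$ and $x(0)=n^{-1}\mathbf 1_{\{v\}}$ has $M_n>a'$.*

The exponent $1/2$ in (a) cannot be increased, as the central limit theorem shows when $H=0$.

## 4 Examples

**Degree tails.** Substitution in (2) gives the following classification under AS3.

| Degree law | Order of $\psi(k)$ | All $m$-hop GNDEs satisfying AS0–AS2 transfer |
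|---|---|---|
| Bounded | eventually $\infty$ | for every $m$ |
| Poisson | $k\log k$ | iff $m\le2$ |
| Geometric | $k$ | iff $m\le2$ |
| Weibull with shape $\alpha$ | $k^\alpha$ | iff $m\le2\alpha$ |
| Borderline for $m$ hops | $k^{m/2}/(\log k)^b$ | iff $b\le2$ |
| Log-normal | $(\log k)^2$ | for no $m$ |
| Power law with finite mean | $\log k$ | for no $m$ |

The last row includes infinite variance, which Theorem 3.3 allows. The log-normal row shows that finiteness of all moments of the degree does not ensure transfer.

**Nonlinear heat equations.** The test also applies to classical network dynamics

$$\dot x_i=\sum_jA_{ij}\,\Gamma(x_i,x_j),\tag{5}$$

with $\Gamma$ bounded and Lipschitz. The choice $\Gamma(x,y)=\sin(y-x)$ is the sparse form of the equation learned in [GNDE].

**Corollary 4.1** (proof in A.6). *Let $\mathbb ED^2<\infty$. Almost surely, (5) has a unique solution on $\mathcal T$ for every bounded Lipschitz $\Gamma$ and every input, if and only if $\Sigma_2=\infty$. In that case, under AS3, the empirical laws of trajectories converge for all convergent inputs.*

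## Conclusion and Future Work

For sum aggregation and bounded activations on locally Galton–Watson graphs with finite degree variance, the series (2) decides whether continuous depth preserves transferability for all weights. The answer depends on the number of hops, which affects only the constants in the dense theory.

The negative results start at or near an unstable equilibrium, and they do not say that typical trained weights fail. We have not treated degree-normalized shift operators or graphs with many short cycles, such as small-world networks. For unbounded activations, our positive result covers only Model I.

## References

- [GNDE] *Graphon Neural Differential Equations and Transferabilty of Graph Neural Differential Equations.* Manuscript.
- S. Adam-Day, M. Benedikt, İ. Ceylan, B. Finkelshtein. Almost surely asymptotically constant graph neural networks. NeurIPS, 2024.
- K. Athreya, P. Ney. *Branching Processes.* Springer, 1972.
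- S. Bhamidi, D. Nam, O. Nguyen, A. Sly. Survival and extinction of epidemics on random graphs with general degree. *Ann. Probab.*, 2021.
- S. Chatterjee, R. Durrett. Contact processes on random graphs with power law degree distributions have critical value 0. *Ann. Probab.*, 2009.
- G. Ciampa, G. Crippa, S. Spirito. Smooth approximation is not a selection principle for the transport equation with rough vector field. *Calc. Var. PDE*, 2020.
- J. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- A. Daletskii, D. Finkelshtein. Non-equilibrium particle dynamics with unbounded number of interacting neighbors. *J. Stat. Phys.*, 2018.
- A. Grigor'yan. Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds. *Bull. AMS*, 1999.
- R. van der Hofstad. *Random Graphs and Complex Networks*, Vol. 2. Cambridge, 2024.
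- Xiangying Huang, R. Durrett. The contact process on random graphs and Galton–Watson trees. *ALEA*, 2020.
- Xueping Huang. On uniqueness class for a heat equation on graphs. *J. Math. Anal. Appl.*, 2012.
- M. Laber, T. Eliassi-Rad, B. Klein. When do neural ordinary differential equations generalize on complex networks? arXiv:2602.08980, 2026.
- D. Lacker, K. Ramanan, R. Wu. Local weak convergence for sparse networks of interacting processes. *Ann. Appl. Probab.*, 2023.
- S. Maskey, R. Levie, G. Kutyniok. Transferability of graph neural networks: an extended graphon approach. *Appl. Comput. Harmon. Anal.*, 2023.
- G. Medvedev. The nonlinear heat equation on dense graphs and graph limits. *SIAM J. Math. Anal.*, 2014.
- R. Oliveira, G. Reis, L. Stolerman. Interacting diffusions on sparse graphs: hydrodynamics from local weak limits. *Electron. J. Probab.*, 2020.
- R. Pemantle. The contact process on trees. *Ann. Probab.*, 1992.
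- M. Poli et al. Graph neural ordinary differential equations. arXiv:1911.07532, 2019.
- O. Riordan, N. Wormald. The diameter of sparse random graphs. *Combin. Probab. Comput.*, 2010.
- L. Ruiz, L. Chamon, A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. NeurIPS, 2020.
- M. Yan, C. Kulick, S. Tang. On the convergence and size transferability of continuous-depth graph neural networks. arXiv:2510.03923, 2025.
- M. Yan, Z. Wang, S. Tang. Zero-shot size transfer for neural ODEs on sparse random graphs: graphon limits and adjoint convergence. arXiv:2606.26662, 2026.

## A Supplemental Materials

### A.1 Compactness and the Degree Series

**Lemma A.1.** *Assume AS0–AS2. Let rooted graphs $\mathcal G_k$ converge locally to $\mathcal G$, and let $H_k\to H$ uniformly. Let $X_k$ solve the corresponding equations on $[t_0,T]$ with uniformly bounded initial values. Then a subsequence converges, uniformly in time at each node, to a solution on $\mathcal G$.*

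*Proof.* Identify balls of slowly increasing radius in $\mathcal G_k$ and $\mathcal G$. By AS2 all trajectories are $1$-Lipschitz, so the Arzelà–Ascoli theorem and a diagonal argument give a convergent subsequence. The integral equation at each node involves finitely many trajectories and passes to the limit. ∎

Taking $\mathcal G_k$ to be balls in $\mathcal G$ proves existence of solutions on every graph.

Now suppose that AS3 holds and the inputs are convergent. Every subsequence has a further subsequence along which the empirical laws of rooted graphs with features converge almost surely. Fix such a realization. By Skorokhod's theorem, we can couple the uniform roots with the limit tree so that the rooted graphs converge almost surely. We call the solutions on $\mathcal T$ then produced by Lemma A.1 *limit solutions*. Bounded convergence and Fatou's lemma give two principles.

- **(R1)** If the solution on $\mathcal T$ is almost surely unique, the empirical law of trajectories converges in probability to the law of its root trajectory.
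- **(R2)** If every limit solution of (4) satisfies $x_o(T)\ge Y$, for a bounded measurable function $Y$ of $\mathcal T$, then $M_n>a$ w.h.p. for every $a<\mathbb EY$.

Define the quantile $d(r):=\max\{k\ge0:\psi(k)\le r\}$. It satisfies

$$\mathbb P(D>d(r))<e^{-r}\le\mathbb P(D\ge d(r)).\tag{6}$$

Series involving $d$ start at a sufficiently large index.

**Lemma A.2.** *For any $\kappa>0$ and $b>1$, we have $\Sigma_m<\infty$ if and only if $\sum_j j\,b^j\,d(\kappa b^j)^{-m/2}<\infty$.*

*Proof.* Both series diverge if $D$ is bounded, so suppose that it is not. Let $w(d)=\sum_{k>d}k^{-1-m/2}\log k$. This is comparable to $d^{-m/2}\log d$ for $d\ge2$. Since $\psi(k)>r$ exactly when $k>d(r)$, Tonelli's theorem gives

$$\Sigma_m=\int_0^\infty w(d(r))\,dr .$$

The integrand is nonincreasing. With $\lambda_j=d(\kappa b^j)^{m/2}$, the integral is therefore finite exactly when $\sum_j b^j\log\lambda_j/\lambda_j<\infty$.

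Compare this series with $\sum_j jb^j/\lambda_j$. If either converges, then $\lambda_j\ge b^j$ eventually. Indices with $\lambda_j>b^{2j}$ contribute a finite amount to both. At the remaining large indices, $\log\lambda_j$ is comparable to $j$. ∎

### A.2 Proofs of Theorems 3.1(a) and 3.2

Let $N_s$ be the ball of radius $s$ around $o$. Given $d_0$, call an edge *light* if both endpoints have degree at most $d_0$.

**Lemma A.3.** *If $\mathbb ED^2<\infty$, there are constants $\kappa,d_0$ such that almost surely, for all large $s$:*

1. *$|N_s|\le e^{\kappa s}$;*
2. *all nodes of $N_s$ have degree at most $d(\kappa s)$;*
3. *every path of length $s$ from the root has at least $s/2$ light edges.*

*Proof.* Let $\mu=\mathbb E\xi\in(1,\infty)$, so that $\mathbb E|N_s|\le C\mu^s$. By Cauchy–Schwarz and (6), a non-root node has degree above $d(r)$ with probability

$$\mathbb E[D;D>d(r)]/\mathbb ED\le Ce^{-r/2}.$$

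The expected number of nodes violating item 2 is thus at most $C\mu^se^{-\kappa s/2}$. For large $\kappa$, Markov's inequality and Borel–Cantelli give items 1 and 2.

A path violating item 3 has at least $s/4-1$ interior nodes of degree above $d_0$, hence at least $s/5$ when $s\ge20$. Choose $d_0$ so large that $\epsilon:=\mathbb E[\xi;\xi+1>d_0]$ satisfies $2\mu\epsilon^{1/5}\le1/2$. Summing over the positions of these nodes bounds the expected number of violating paths by

$$\mathbb ED\cdot2^s\mu^s\epsilon^{s/5}\le 2^{-s}\,\mathbb ED .$$

Borel–Cantelli gives item 3. ∎

**Proposition A.4.** *Let $\Sigma_m=\infty$, and fix a tree satisfying the conclusions of Lemma A.3. Let $\delta(t)\ge0$ be continuous at each node, with $\delta(0)=0$ and $\delta_v(t)\le C_0(1+\deg v)$. Suppose that*

$$\delta(t)\le\delta(t_0)+C_0\int_{t_0}^tB\delta(r)\,dr\qquad(0\le t_0\le t\le T).$$

*Then $\delta=0$.*

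*Proof.* Let $\operatorname{lev}(v)$ count the light edges between $o$ and $v$, and let $V_s=\{v:\operatorname{lev}(v)\le s\}$. Throughout, $s$ is a sufficiently large power of $8$. Item 3 gives $V_{s+m}\subset N_{3s}$. Set

$$\Lambda_s=\max\{s,\,d(3\kappa s)^{m/2}\},\qquad\theta=s^{-1/m},\qquad\Theta=\operatorname{diag}(\theta^{\operatorname{lev}(v)}),\qquad\epsilon_s=\theta^{s/2}.$$

*Step 1: a weighted operator bound.* Let $A_s$ be the adjacency matrix of $V_{s+m}$. A tree with maximum degree $\Delta$ has adjacency norm at most $2\sqrt\Delta$, as one sees by splitting the matrix into its parent and child parts. Hence $\|A_s\|\le2\Lambda_s^{1/m}$.

The matrix $\Theta A_s\Theta^{-1}-A_s$ is supported on light edges. It has at most $d_0$ nonzero entries in each row and column, each of modulus at most $\theta^{-1}\le\Lambda_s^{1/m}$. Therefore

$$\|\Theta(I+A_s)^m\Theta^{-1}\|\le(3+d_0)^m\Lambda_s.\tag{7}$$

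*Step 2: an energy estimate.* Let $E(t)=\|\Theta\delta(t)\|_{\ell^2(V_s)}$. Walks of length at most $m$ from $V_s$ stay in $V_{s+m}$, so $B\delta=(I+A_s)^m\delta$ on $V_s$. Also,

$$\|\Theta\delta(t)\|_{\ell^2(V_{s+m}\setminus V_s)}\le C\theta^s|N_{3s+1}|\le\epsilon_s$$

for large $s$, by item 1. With $C_1=C_0(3+d_0)^m$, inequality (7) gives

$$E(t)\le E(t_0)+C_1\Lambda_s\int_{t_0}^t(E(r)+\epsilon_s)\,dr.$$

By Grönwall's inequality,

$$E(t)\le(E(t_0)+\epsilon_s)\,e^{C_1\Lambda_s(t-t_0)}.\tag{8}$$

*Step 3: iteration over scales.* Call $s$ *quiet until $t_0$* if $\|\delta(t)\|_{\ell^2(V_s)}\le\epsilon_s$ for all $t\le\min(t_0,T)$. Define

$$\tau_s=\frac{s\log s}{4mC_1\Lambda_s},\qquad\text{so that}\quad e^{C_1\Lambda_s\tau_s}=\theta^{-s/4}.$$

Suppose that $s$ is quiet until $t_0$. For $t_0\le t\le\min(t_0+\tau_s,T)$, estimate (8) yields

$$\|\delta(t)\|_{\ell^2(V_{s/8})}\le\theta^{-s/8}\cdot2\theta^{s/2}\cdot\theta^{-s/4}=2\theta^{s/8}\le s^{-s/(16m)}\le\epsilon_{s/8}.$$

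Earlier times satisfy the same bound because $\epsilon_s\le\epsilon_{s/8}$. Thus $s/8$ is quiet until $t_0+\tau_s$.

We have $\sum_j\tau_{8^j}=\infty$. This is immediate if $\Lambda_{8^j}=8^j$ infinitely often, and follows from Lemma A.2 otherwise. Every scale is quiet until time $0$. Descending from arbitrarily large scales shows that each large power of $8$ is quiet until $T$. Since the sets $V_s$ exhaust the tree and $\epsilon_s\to0$, we conclude that $\delta=0$. ∎

*Proofs of Theorems 3.1(a) and 3.2.* Existence was shown in A.1. If $X$ and $Y$ are solutions with the same input, then $\delta=|X-Y|$ is bounded by $2T$. By (3), it satisfies the hypotheses of Proposition A.4. This proves uniqueness, and (R1) proves transferability. ∎

### A.3 Proof of Theorem 3.1(b)

Write $\Phi=\Phi_0$ for the vector field in (4) with zero bias. Let $c_0\in(0,1]$ be a lower bound for all coefficients of the $P_\ell$, and put $\beta=(c_0/2)^L$. The following properties hold on every graph.

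- **(P1)** $\Phi_f(x)$ is nondecreasing in $x$ and $f$, odd in the pair $(x,f)$, and bounded by $1$.
- **(P2)** If $x\ge0$ and $0\le\theta\le1$, then $\Phi(\theta x)\ge\theta\Phi(x)$.
- **(P3)** If $x\ge0$ and $u$ is adjacent to $v$, then $\Phi(x)_v\ge\beta\min(1,x_u)$. If $x\ge0$ and $f\ge0$, then $\Phi_f(x)\ge\beta\min(1,f)$.
- **(P4)** Let $\deg v\ge d\ge2$ and $\lambda=d^{m/2}$. There is a vector $\chi$, supported within distance one of $v$, with $0\le\chi\le\chi_v=1$ and $\Phi(y\chi)\ge\beta\lambda y\chi$ for $0\le y\le1/\lambda$.

Property (P1) is immediate, and (P2) follows from concavity of $\tanh$ on $[0,\infty)$. For (P3), use $\tanh y\ge y/2$ on $[0,1]$, keeping only the identity term of each filter after the first layer. For (P4), give $\chi$ the value $d^{-1/2}$ on $d$ neighbors of $v$. Then $A\chi\ge\sqrt d\,\chi$, so each layer gains a factor of at least $(c_0/2)d^{(K-1)/2}$.

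We use the standard **comparison principle**. Let $V$ be finite, and let $\partial V$ consist of the nodes outside $V$ within distance $m$ of it. Suppose that $\dot y\le\Phi_f(y)$ and $\dot x\ge\Phi_f(x)$ on $V$. If $y\le x$ initially on $V$ and at all times on $\partial V$, then $y\le x$ on $V$. Indeed, by (P1) and (3), the function $\max_V(y-x)_+$ satisfies a linear Grönwall inequality with zero initial value.

For $\varepsilon\in(0,1]$, solve $\dot y=\Phi(y)$ on a finite set $V$, starting from $\varepsilon$ and holding $y=0$ outside $V$. By comparison, these solutions increase with $V$. Their limit $Z^\varepsilon$ is a solution on the whole graph. It lies below every nonnegative supersolution with initial value at least $\varepsilon\mathbf 1$. Define the decreasing limit

$$Z:=\lim_{\varepsilon\downarrow0}Z^\varepsilon .$$

It solves $\dot Z=\Phi(Z)$ and satisfies $0\le Z(t)\le t$.

Every nonnegative solution of $\dot x=\Phi(x)$ is nondecreasing in time. For $\varepsilon,h\in(0,1]$, iterating (P3) along a path therefore gives

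$$x_u(t)\ge\varepsilon\quad\Longrightarrow\quad x_w(t+kh)\ge\varepsilon(\beta h)^k\quad\text{whenever }\operatorname{dist}(u,w)\le k.\tag{9}$$

**Lemma A.5** (Relay). *Let $x$ be a nonnegative solution of $\dot x=\Phi(x)$ with $x_u(t)\ge\varepsilon$, where $\varepsilon\in(0,1]$. Suppose that $\deg v\ge d\ge2$ and $\operatorname{dist}(u,v)\le s$, where $s\ge1$. Put $\lambda=d^{m/2}$. Then $x_v\ge1/\lambda$ from time*

$$t+C\,\frac{\log(1/\varepsilon)+s\log\lambda}{\lambda}$$

*onward, where $C$ depends only on $\beta$.*

*Proof.* Apply (9) with $h=1/\lambda$. At time $t_1=t+(s+1)/\lambda$ we have $x\ge y_0\chi$, where $y_0=\varepsilon(\beta/\lambda)^{s+1}$. By (P4), the function $r\mapsto y_0e^{\beta\lambda(r-t_1)}\chi$ is a subsolution until its value at $v$ reaches $1/\lambda$. This takes time at most $\log(1/y_0)/(\beta\lambda)$. Comparison on the support of $\chi$ completes the proof. ∎

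The next proposition proves Theorem 3.1(b).

**Proposition A.6.** *If $\Sigma_m<\infty$, then almost surely on the event that $\mathcal T$ is infinite, $Z_v(t)>0$ for all $v$ and all $t>0$. The same holds if the root has offspring law $\xi$.*

*Proof.* There is $\kappa>0$ such that, almost surely on survival, generation $s$ has at least $e^{2\kappa s}$ nodes for all large $s$. This is the exponential growth of supercritical branching processes (Athreya & Ney, 1972); for infinite mean, truncate the offspring law.

By (6), the nodes of generation $s$ independently have degree at least $d(\kappa s)$ with probability at least $e^{-\kappa s}/\mathbb ED$. The probability that the generation is this large but has no such node is at most $\exp(-e^{\kappa s}/\mathbb ED)$. By Borel–Cantelli, almost surely on survival there is, for each large $j$, a node $v_j$ at depth $2^j$ with degree at least

$$d_j:=\min\{d(\kappa2^j),16^j\}.$$

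Put $\lambda_j=d_j^{m/2}$. Then $\log\lambda_j\le Cj$ and $\operatorname{dist}(v_{j+1},v_j)\le3\cdot2^j$. By Lemma A.5, once a nonnegative solution reaches $1/\lambda_{j+1}$ at $v_{j+1}$, it reaches $1/\lambda_j$ at $v_j$ within time

$$\sigma_j:=Cj2^j/\lambda_j.$$

Lemma A.2 and the inequality $16^{jm/2}\ge4^j$ give $\sum_j\sigma_j<\infty$.

For fixed $\varepsilon$, Lemma A.5 with $u=v=v_J$ shows that $Z^\varepsilon$ reaches $1/\lambda_J$ at $v_J$ in a time tending to zero as $J\to\infty$. Relaying from $v_J$ down to $v_j$ gives

$$Z^\varepsilon_{v_j}(t)\ge1/\lambda_j\qquad\text{for all }t>\sum_{i\ge j}\sigma_i.$$

This bound does not depend on $\varepsilon$, so it holds for $Z$. The tail sums tend to zero, and (9) gives positivity at every node and every positive time. ∎

### A.4 Proof of Theorem 3.3

The comparison principle fails on the infinite tree, since $0$ and $-Z$ have the same initial value. The main step is to show that comparison with $Z$ is nevertheless valid at positive times.

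**Proposition A.7.** *Let $\Sigma_m<\infty$. Almost surely, for every $t_0>0$, every solution of $\dot x=\Phi(x)$ on $\mathcal T$ with $x(t_0)\ge Z(t_0)$ satisfies $x(t)\ge Z(t)$ at all later times in its interval of definition. No sign condition is imposed on $x$ after $t_0$.*

*Proof.* It suffices to fix a rational $t_*>0$ and treat all $t_0\ge t_*$.

*Step 1: barriers.* We claim that there is $\eta>0$ such that almost surely $\mathcal T$ is exhausted by finite sets $V$ with

$$\partial V\subset\mathcal B:=\{v:Z_v(t_*)\ge\eta\}.\tag{10}$$

For a non-root node $w$, let $Z^{(w)}$ be the solution $Z$ constructed on the subtree consisting of $w$ and its descendants. The restriction of $Z^\varepsilon$ to this subtree is a supersolution there, so $Z\ge Z^{(w)}$ on the subtree.

Given $\eta_0\in(0,1]$, call $w$ *strong* if $Z^{(w)}_w(t_*/2)\ge\eta_0$. Call a node *good* if it has a strong child. By (9), there is $\eta>0$, depending only on $\eta_0,t_*,m,\beta$, such that every node within distance $m$ of a good node lies in $\mathcal B$.

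Let $Q(z)=\mathbb Ez^\xi$, and let $q<1$ be the extinction probability for offspring law $\xi$. Strict convexity of $Q$ gives $Q'(q)<1$. By Proposition A.6, the probability $q_0$ that a node is not strong tends to $q$ as $\eta_0\downarrow0$. Fix $\eta_0$ with $Q'(q_0)<1$.

From a given non-root node $w_0$, count descending paths $w_0,\dots,w_s$ such that, for each $i<s$, no child of $w_i$ other than $w_{i+1}$ is strong. The subtrees of these other children are independent, so the expected count is

$$\big(\mathbb E[\xi q_0^{\xi-1}]\big)^s=Q'(q_0)^s\longrightarrow0.$$

Hence almost surely every infinite descending path contains infinitely many good nodes.

Given $R$, let $V$ consist of the nodes having no good strict ancestor at depth $R$ or greater. This subtree contains $N_R$ and has no infinite descending path, so it is finite by König's lemma. Every node of $\partial V$ lies within distance $m$ of a good node. This proves (10).

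*Step 2: relative error on the barriers.* For $t_0\le t\le t_0+\eta/2$, define

$$\omega(t)=\sup_{t_0\le r\le t}\ \sup_{v\in\mathcal B}\Big(1-\frac{x_v(r)}{Z_v(r)}\Big)_+ ,$$

with $\omega=0$ if $\mathcal B$ is empty. Velocities are bounded by $1$, so $\omega(t)\le2(t-t_0)/\eta\le1$.

Fix $t$. By (P2), the function $r\mapsto(1-\omega(t))Z(r)$ is a subsolution on $[t_0,t]$. It lies below $x$ everywhere at time $t_0$, and on $\mathcal B$ throughout this interval. Comparison on the sets in (10) gives $x(t)\ge(1-\omega(t))Z(t)$ at every node. By (P1) and (P2),

$$\dot Z(t)-\dot x(t)\le\omega(t)\,\Phi(Z(t))\le\omega(t).$$

Integrating at the nodes of $\mathcal B$ yields $\omega(t)\le\eta^{-1}\int_{t_0}^t\omega(r)\,dr$. Thus $\omega=0$, and $x\ge Z$ on $[t_0,t_0+\eta/2]$. Repeat on successive intervals of length $\eta/2$. ∎

*Proof of Theorem 3.3.* Put $a=\tfrac12\mathbb EZ_o(T)$, which is positive by Proposition A.6.

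(a) For the fixed input $\varepsilon\mathbf 1$, the solutions on finite graphs are nonnegative. Every limit solution therefore lies above $Z^\varepsilon\ge Z$. By (R2), $M_n>a$ w.h.p. A diagonal choice gives $\varepsilon_n\to0$.

(b) Suppose that $f$ vanishes on $[0,t_0]$, where $0<t_0<T$, and let $0\le\tau<t_0$. Let $\mathcal X(f,t_0,\tau)$ be the set of solutions of (4) on $\mathcal T$, over the interval $[t_0,T]$, with

$$Z(t_0-\tau)\le x(t_0)\le t_0\mathbf 1.$$

By Lemma A.1 this set is nonempty and compact under nodewise uniform convergence. Define

$$J(f,t_0,\tau)=\mathbb E\min_{x\in\mathcal X(f,t_0,\tau)}x_o(T).$$

The minimum is bounded. It is measurable because Lemma A.1 makes it a lower semicontinuous function of the tree with the features $Z(t_0-\tau)$.

Call $(f,t_0)$ *admissible* if $f$ is smooth, vanishes on $[0,t_0]$, and satisfies $J(\pm f,t_0,0)>a$ for both signs. By Proposition A.7, the pair $(0,T/2)$ is admissible.

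Let $(f,t_0)$ be admissible and let $\varsigma\in\{-1,1\}$. Compactness and continuity of $Z$ give $J(\pm f,t_0,\tau)\uparrow J(\pm f,t_0,0)$ as $\tau\downarrow0$. Fix $\tau\in(0,t_0)$ such that both values exceed $a$. Choose a nonzero smooth function $g\ge0$ supported in $(\tau/2,\tau)$, and put

$$f^\gamma=f+\varsigma\gamma g.$$

*Claim 1. For every $\gamma>0$, the bias $f^\gamma$ and zero input give $\varsigma M_n>a$ w.h.p.*

By oddness, it suffices to treat $\varsigma=1$. On a finite graph, the solution is nonnegative up to time $t_0$. By (P3) it satisfies $x(\tau)\ge\varepsilon\mathbf 1$, where $\varepsilon\in(0,1]$ does not depend on the graph. Limit solutions inherit these properties and the bound $x(t)\le t$.

The bias vanishes on $[\tau,t_0]$, so every limit solution satisfies

$$x(t_0)\ge Z^\varepsilon(t_0-\tau)\ge Z(t_0-\tau).$$

Its restriction to $[t_0,T]$ lies in $\mathcal X(f,t_0,\tau)$. Now apply (R2).

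*Claim 2. The pair $(f^\gamma,\tau/2)$ is admissible for all sufficiently small $\gamma>0$.*

As $\gamma\to0$, every limit point of elements of $\mathcal X(\pm f^\gamma,\tau/2,0)$ solves the equation with bias $\pm f$ and starts above $Z(\tau/2)$. That bias vanishes until $t_0$. By Proposition A.7, the limit point restricts to an element of $\mathcal X(\pm f,t_0,0)$. Compactness and Fatou's lemma give

$$\liminf_{\gamma\to0}J(\pm f^\gamma,\tau/2,0)\ge J(\pm f,t_0,0)>a.$$

*Construction of the bias.* Start from $f_0=0$. At step $j$, apply the two claims with $\varsigma=(-1)^j$. This gives an admissible pair with bias $f_j$, where $f_j-f_{j-1}$ is as small as we wish in $C^j$. By Claim 1, choose $n_j>n_{j-1}$ such that the bias $f_j$ gives

$$\mathbb P\big((-1)^jM_{n_j}>a\big)>1-1/j.\tag{11}$$

On each finite graph, the output depends continuously on the bias in the uniform norm. There are finitely many graphs on $n_j$ nodes, so (11) persists for all biases within some distance $r_j>0$ of $f_j$. At step $j$ we require

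$$\|f_j-f_{j-1}\|_{C^j}\le2^{-j}\min\{1,r_1,\dots,r_{j-1}\}.$$

Then $f=\lim_jf_j$ is smooth on $[0,T]$ and lies within $r_j$ of every $f_j$. This one bias satisfies (11) for all $j$. ∎

### A.5 Proof of Theorem 3.5

We use the standard exploration coupling. For $R\ge1$, the radius-$R$ balls around two fixed nodes of $G(n,c/n)$ can be coupled with those of two independent Poisson trees, with failure probability at most $C^R/n$. Indeed, when $j$ nodes have been discovered, the next offspring count differs from a Poisson variable by $O(j/n)$ in total variation. An additional edge to a discovered node also has probability $O(j/n)$. The second moment of the total size of the two trees, to depth $R+1$, is at most $C^R$.

Expanding the square, we obtain for every function $|U|\le1$ of a rooted radius-$R$ ball with i.i.d. features

$$\mathbb E\Big(\frac1n\sum_iU(\mathcal G_n,i)-\mathbb EU(\mathcal T,o)\Big)^2\le C^R/n.\tag{12}$$

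**Lemma A.8.** *Let $B=(I+A)^2$. For every $\epsilon>0$ there is $C_\epsilon$, independent of $n$, such that every node $i$ of $G(n,c/n)$ satisfies*

$$\mathbb E(B^k\mathbf 1)_i\le C_\epsilon\,\epsilon^k\,k!\qquad(1\le k\le\sqrt n).$$

*The same bound holds at the root of $\mathcal T$ for all $k\ge1$.*

*Proof.* The quantity $(B^k\mathbf 1)_i$ counts walks of length $2k$ from $i$ that are allowed to pause. Such a walk traces a connected subgraph on $v\le2k+1$ nodes. Decompose this subgraph into a spanning tree of maximum degree $\Delta$ and $z$ additional edges. Its adjacency norm is at most $2\sqrt\Delta+\sqrt{2z}$. The number of these walks within it is therefore at most

$$\sqrt v\,(1+2\sqrt\Delta+\sqrt{2z})^{2k}\le C^k(1+\Delta+z)^k.$$

By Cayley's formula, the expected number of trees on $v$ nodes containing $i$ is at most $C^v$. By the Prüfer code, the proportion of labelled trees with maximum degree $\Delta$ is at most $v^2/\Delta!$. Given the tree, the expected number of choices of $z$ additional edges is at most $(cv^2/n)^z/z!\le(9c)^z/z!$. Summing over $v$, and using $z\le2k$, gives for every $\theta>0$

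$$\mathbb E(B^k\mathbf 1)_i\le C^k\sum_{\Delta,z\ge0}\frac{(1+\Delta+z)^k}{\Delta!\,z!}\le(C/\theta)^k\,k!\,\exp(\theta+2e^\theta).$$

The last step uses $y^k\le k!\,\theta^{-k}e^{\theta y}$. Take $\theta=C/\epsilon$. The bound on $\mathcal T$ follows from local convergence and Fatou's lemma. ∎

*Proof of Theorem 3.5(a).* Since $m\le2$, inequality (3) holds with $B=(I+A)^2$. Define the Picard iterates by $X^{[0]}=G$ and

$$X^{[k+1]}(t)=G+\int_0^t\Phi(A;X^{[k]}(r);H(r))\,dr.$$

The trajectory $X_i^{[k]}$ depends only on the ball of radius $2k$ around $i$. From (3) and $\Phi(A;0;H)=0$,

$$\sup_{t\le T}|X^{[k]}(t)-X^{[k-1]}(t)|\le\frac{(C_HT)^k}{k!}B^k\mathbf 1.\tag{13}$$

By Lemma A.8, these bounds are almost surely summable at the root of $\mathcal T$, for every $T$. They are also summable at any node $v$ of depth $r$, since $(B^k\mathbf 1)_v\le(B^{k+r}\mathbf 1)_o$. The iterates therefore converge to a solution on $\mathcal T$.

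Fix $\alpha'>0$ and put $s=\lceil\alpha'\log n\rceil$. Choose $\epsilon$ in Lemma A.8 sufficiently small in terms of $\alpha'$ and $C_HT$. On the tree, the sum of (13) over $k>s$ then has expectation $O(1/n)$ at the root. On $\mathcal G_n$, the same holds at each node for the sum over $s<k\le\sqrt n$.

Except with probability $O(1/n)$, all degrees in $\mathcal G_n$ are at most $\log n$. On that event $B^k\mathbf 1\le(1+\log n)^{2k}$, so the terms with $k>\sqrt n$ also sum to $O(1/n)$.

Since $\varphi$ is bounded and Lipschitz, replacing both solutions by their $s$-th iterates costs $O(1/n)$ in expectation. By (12), the remaining error is at most $C^sn^{-1/2}$. Taking $\alpha'$ small enough proves the claim. ∎

*Proof of Theorem 3.5(b).* For the Poisson law, $\psi(k)=O(k\log k)$, so $\Sigma_m<\infty$ when $m\ge3$. Take $d_j,\lambda_j,\sigma_j$ from the proof of Proposition A.6. Fix $j_0$ so large that $\sum_{j\ge j_0}\sigma_j<T/4$ and, with some probability $p>0$, the nodes $v_j$ exist in $\mathcal T$ for all $j\ge j_0$.

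Choose $J$ with $\alpha'\log n\le2^J<2\alpha'\log n$, where $\alpha'>0$ is small. Call a node $i$ of $\mathcal G_n$ *wired* if, for every $j_0\le j\le J$, some node at distance $2^j$ from $i$ has degree at least $d_j$. By (12), w.h.p. at least $pn/2$ nodes are wired.

We use two standard facts about $G(n,c/n)$ with $c>1$. W.h.p., only $o(n)$ nodes outside the largest component lie in components with at least $2^J$ nodes (van der Hofstad, 2024). Also w.h.p., the largest component has diameter $O(\log n)$ (Riordan & Wormald, 2010). In particular, it contains at least $pn/3$ wired nodes.

Fix any $v$ and any wired $i$ in that component. By Lemma A.5, the input $1/n$ at $v$ raises the $J$-th hub of $i$ to $1/\lambda_J$ within time $O(J2^J/\lambda_J)=o(1)$. Successive relays raise its $j_0$-th hub to $1/\lambda_{j_0}$ by time $T/2$. By (9), $x_i(T)$ is at least a positive constant independent of $n$, $i$ and $v$. All other coordinates are nonnegative, so averaging proves the claim. ∎

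### A.6 Proof of Corollary 4.1

For (5), the velocity at $v$ is bounded by $C\deg v$. This suffices for the proof of Lemma A.1, and hence for existence and (R1). Since $(A^2)_{vv}=\deg v$, the vector field satisfies (3) with $m=2$. If $\Sigma_2=\infty$, Proposition A.4 gives uniqueness, and (R1) gives convergence.

Conversely, take $\Gamma(x,y)=\tanh(x+y)$. The vector field is monotone, vanishes at zero and satisfies the first part of (P3) with $\beta=1/2$. It satisfies (P4) with $\lambda=d$ and $\chi=\mathbf 1_{\{v\}}$. Together with the nodewise velocity bound, these are the properties used to construct $Z$ and to prove Lemma A.5 and Proposition A.6 with $m=2$. If $\Sigma_2<\infty$, zero input therefore has a nonzero solution, almost surely on the event that $\mathcal T$ is infinite. ∎
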